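\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\small

\title{\bf On the maximal higher order perimeters of isotropic log-concave probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\Gamma^{(k)}(\mu)$ be the supremum, over all convex bodies $A\subset\R^n$, of the integral of the density of $\mu$ against the curvature measure of $A$ of codimension $k$. The case $k=1$ is the maximal perimeter problem and the case $k=n$ is the slicing problem. For isotropic log-concave $\mu$ and $2\ls k\ls n$ we prove that
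$$c\,(n/k)^{\frac{k-1}{2k}}\ls \Gamma^{(k)}(\mu)^{1/k}\ls C\,n/k,$$
and that the two orders are attained by the Gaussian measure and by the cube. The upper bound follows from the estimate $(Cn/k)^{k/2}$, optimal up to the value of $C$, for every projection of codimension $k$ of the density. We use the recent thin-shell theorem and centered logarithmic Brunn--Minkowski inequality. For the Gaussian measure we show that a centered ball is an exact maximizer when $3\ls k\ls cn$, and an asymptotic one when $k=2$.
\end{abstract}

\section{Introduction}\label{section:1}

The maximal perimeter $\Gamma(\mu)$ of a log-concave probability measure $\mu$ on $\R^n$ with density $f$ is the supremum of $\int_{\partial A}f$ over all convex bodies $A$. Brazitikos, Giannopoulos, Hmadi and Tziotziou \cite{BGHT} proved that $\Gamma(\mu)\ls Cn^{3/2}$ if $\mu$ is isotropic. For unconditional and product measures they obtained a linear bound, by estimating the perimeter in each coordinate direction separately. The linear bound was then proved in general by Eskenazis, Giannopoulos and Tziotziou \cite{EGT}. We determine how far such estimates extend, both to the lower dimensional parts of the boundary and to arbitrary sets of directions.

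The perimeter is the first term of the local Steiner formula. For $1\ls k\ls n$, the $k$-th term is governed by Federer's curvature measure $\Phi_{n-k}(A,\cdot)$. Taking $f$ upper semicontinuous, we set
$$\Per_k(\mu,A)=\int f\,d\Phi_{n-k}(A,\cdot),\qquad \Gamma^{(k)}(\mu)=\sup\{\Per_k(\mu,A):A\text{ is a convex body}\}.$$
If $A$ is a polytope, $\Per_k(\mu,A)$ is the sum of the integrals of $f$ over the faces of codimension $k$, weighted by their external angles. If $A$ is smooth, it equals $\frac1{k\omega_k}\int_{\partial A}e_{k-1}f$, where $e_{k-1}$ is the elementary symmetric polynomial of degree $k-1$ in the principal curvatures and $\omega_k=\vol_k(B_2^k)$. In particular,
$$\Gamma^{(1)}(\mu)=\tfrac12\Gamma(\mu)\qquad\text{and}\qquad\Gamma^{(n)}(\mu)=\|f\|_\infty .$$
For isotropic $\mu$, the numbers $\Gamma^{(k)}(\mu)^{1/k}$ thus connect the maximal perimeter with the isotropic constant.

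\medskip

\noindent{\bf \S 1.1. Main results.} Our first theorem gives the range of these numbers. All constants $c,C,c_0,\ldots$ are positive and absolute.

\begin{theorem}\label{th:main}
Let $\mu$ be an isotropic log-concave probability measure on $\R^n$ and let $2\ls k\ls n$. Then
$$c\left(\frac nk\right)^{\frac{k-1}{2k}}\ls\Gamma^{(k)}(\mu)^{1/k}\ls C\,\frac nk .$$
For all such $n$ and $k$, up to the values of $c$ and $C$, the lower bound is attained by the standard Gaussian measure $\gamma_n$ and the upper bound by the uniform measure on $[-\sqrt3,\sqrt3]^n$.
\end{theorem}

The upper bound is an average of estimates that hold for each subspace separately. For a $k$-dimensional subspace $F$ of $\R^n$, let
$$\Pi_F(\mu)=\int_{F^\perp}\sup_{z\in F}f(y+z)\,dy .$$
If $\mu$ is uniform on a convex body $K$, this is $\vol_{n-k}(P_{F^\perp}K)/\vol_n(K)$. If $\mu$ is unconditional and $F$ is a coordinate axis, it is the quantity that controls the perimeter in \cite[\S 5.3]{BGHT}.

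\begin{theorem}\label{th:projections}
Let $\mu$ be an isotropic log-concave probability measure on $\R^n$. For every $1\ls k\ls n$ and every $k$-dimensional subspace $F$,
$$\Pi_F(\mu)^{1/k}\ls C\sqrt{n/k}.$$
For the uniform measure on $[-\sqrt3,\sqrt3]^n$ and every $k$, there is an $F$ with $\Pi_F(\mu)^{1/k}\gr\sqrt{n/(24k)}$.
\end{theorem}

In the Gaussian case we can say much more. By the theorems of Ball \cite{Ball} and Nazarov \cite{Nazarov}, $\Gamma(\gamma_n)$ is of order $n^{1/4}$, while Euclidean balls have bounded Gaussian perimeter. The next theorem shows that balls do far better in higher codimension.

\begin{theorem}\label{th:gaussian}
{\rm (i)} There exists $c_0>0$ such that, for $3\ls k\ls c_0n$, the ball $\sqrt{n-k}\,B_2^n$ maximizes $\Per_k(\gamma_n,\cdot)$ among all convex bodies. Thus
$$\Gamma^{(k)}(\gamma_n)=\binom nk\frac{\omega_n}{\omega_k}\,(2\pi)^{-n/2}\left(\frac{n-k}{e}\right)^{\frac{n-k}2}.$$
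{\rm (ii)} Let $\varphi$ be the density of $\gamma_n$ and let $H$ denote the sum of the principal curvatures. Then
$$2\pi\,\Gamma^{(2)}(\gamma_n)=\sup_{A\ \text{\rm smooth convex}}\int_{\partial A}H\varphi=\sqrt{n/\pi}+O(n^{1/4}).$$
Centered balls attain the leading term, but for $n\gr3$ no centered ball attains the supremum.
\end{theorem}

Theorem~\ref{th:projections} rests on an affinely invariant estimate for the overlap of a density with its translates. For $p\gr1$ put
$$g_\mu(z)=\int_{\R^n}\min\{f(x),f(x-z)\}\,dx,\qquad D_p(\mu)=\{z:g_\mu(z)\gr e^{-p}\}.$$
Let $Z_p(\mu)$ be the $L_p$-centroid body, whose support function is $\theta\mapsto\|\ip{\cdot}{\theta}\|_{L_p(\mu)}$.

\begin{theorem}\label{th:overlap}
For every centered log-concave probability measure $\mu$ on $\R^n$ with a density, and every $1\ls p\ls n$,
$$c\sqrt{p/n}\;Z_p(\mu)\subseteq D_p(\mu)\subseteq 2e\,Z_p(\mu).$$
For every integer $1\ls p\ls n$, the factor $\sqrt{p/n}$ is optimal up to an absolute constant.
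\end{theorem}

\noindent{\bf \S 1.2. Elements of the proof.} Suppose that a convex body contains two large convex subsets with distant barycenters. Once these are centered, a slightly shrunken copy of their logarithmic combination fits into the body in two different places. The body therefore overlaps substantially with one of its translates. We apply this to two caps of a body of dimension $O(n)$ associated with $f$, and obtain Theorem~\ref{th:overlap}. Berwald's inequality, together with a lower bound for the sections of $Z_k(\mu)$, turns the overlap estimate into Theorem~\ref{th:projections}. Kubota's formula then gives the upper bound of Theorem~\ref{th:main}.

For Theorem~\ref{th:gaussian} we maximize a random linear functional over a random $k$-dimensional central section of $A$. The law of the maximizer dominates an explicit multiple of the curvature measure, with equality for centered balls. The multiple degenerates where the supporting hyperplane passes near the origin, and we treat that part of the boundary with Nazarov's normal coordinates \cite{Nazarov}.

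\medskip

\noindent{\bf \S 1.3. Background and related work.} For $k=1$ and isotropic log-concave $\mu$ one has $cn^{1/4}\ls\Gamma(\mu)\ls Cn$. The lower bound follows from work of Livshyts \cite{Livshyts} and the thin-shell theorem of Klartag and Lehec \cite{KL-shell}. The upper bound is from \cite{EGT} and uses a gradient estimate of Eldan and Klartag \cite{EK08}. The case $k=n$ of Theorems~\ref{th:main} and \ref{th:projections} is the slicing theorem \cite{KL-slicing}. For intermediate $k$, the inradius argument of \cite[\S 5.1]{BGHT} gives $\Gamma^{(k)}(\mu)^{1/k}\ls Cn/\sqrt k$ for uniform measures on convex bodies. For these measures, covering arguments based on Bizeul's mean norm estimate \cite{Bizeul} reduce the loss of $\sqrt k$ to a power of $\ln n$. Theorem~\ref{th:main} removes the loss for all log-concave measures.

It is shown in \cite[\S 6.3]{EGT} that the \emph{average} of $\Pi_F(\mu)$ over lines $F$ is $O(\sqrt n)$; for a single line the estimates there give $O(n)$. For an isotropic convex body $K$, the Rogers--Shephard inequality and the optimal bound $\vol_k(K\cap F)^{1/k}\gr c$ give $\Pi_F^{1/k}\ls Cn/k$. Theorem~\ref{th:projections} halves this exponent. Other recent estimates for sections and projections in isotropic position appear in \cite{Harge}. For uniform measures, the sets $D_p(\mu)$ are the convolution bodies, whose relation to hyperplane projections is studied in \cite{Schm,GZ}.

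Theorems~\ref{th:projections} and \ref{th:overlap}, and the upper bound of Theorem~\ref{th:main}, use the centered logarithmic Brunn--Minkowski inequality from the preprint of Liu, Sun and Xiong \cite{LSX}, which builds on the symmetric case \cite{OpenAI}. Theorems~\ref{th:main} and \ref{th:projections} also use \cite{KL-shell}. Theorem~\ref{th:gaussian} depends on neither.

\section{Notation and preliminaries}\label{section:2}

We write $a\approx b$ if $ca\ls b\ls Ca$. The orthogonal projection onto a subspace $F$ is $P_F$, and $\sigma_F$ is the uniform probability measure on the unit sphere of $F$. The Grassmannian $G_{n,k}$ carries its Haar probability measure.

\medskip

\noindent{\bf \S 2.1. Convex bodies.} For curvature measures we refer to \cite[Chapters 4 and 5]{Schneider}. Let $\Theta_k(A,\cdot)$ be the support measure of $A$ of order $n-k$. It lives on the pairs $(x,u)$ where $x\in\partial A$ and $u$ is an outer unit normal at $x$. Its first marginal is $\Phi_{n-k}(A,\cdot)$ and its total mass is the intrinsic volume $V_{n-k}(A)$. For Borel $\phi\gr0$,
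\begin{equation}\label{eq:steiner}
\int_{\R^n\setminus A}\phi=\sum_{k=1}^nk\omega_k\int\!\!\int_0^\infty\phi(x+tu)\,t^{k-1}\,dt\,d\Theta_k(A;x,u).
\end{equation}
These measures are locally determined and weakly continuous in $A$. If $A$ is a polytope, then
\begin{equation}\label{eq:polytope}
\int\phi\,d\Theta_k(A,\cdot)=\sum_G\int_G\int_{N_G\cap S^{n-1}}\phi(x,u)\,d\sigma_{L_G}(u)\,dx,
\end{equation}
where $G$ runs over the faces of dimension $n-k$, $N_G$ is the normal cone of $G$, and $L_G={\rm span}\,N_G$.

Intrinsic volumes are monotone under inclusion, and $V_{n-k}(B_2^n)=\binom nk\omega_n/\omega_k$. Kubota's formula reads
\begin{equation}\label{eq:kubota}
V_{n-k}(A)=a_{n,k}\int_{G_{n,k}}\vol_{n-k}(P_{F^\perp}A)\,dF,\qquad a_{n,k}=\binom nk\frac{\omega_n}{\omega_k\omega_{n-k}}.
\end{equation}
Stirling's formula gives $j!\,\omega_j^2\approx(2\pi)^j/\sqrt{j+1}$. Hence $a_{n,k}^2\approx\binom nk\sqrt{(k+1)(n-k+1)/(n+1)}$, and
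\begin{equation}\label{eq:ank}
a_{n,k}^{1/k}\approx\sqrt{n/k}.
\end{equation}

Berwald's inequality \cite{Berwald} states that if $v\gr0$ is concave on a convex body $M\subset\R^\ell$, then
$\big(\binom{\ell+q}{\ell}\vol_\ell(M)^{-1}\int_Mv^q\big)^{1/q}$ is non-increasing in $q>0$. The Bourgain--Milman inequality \cite{BM} states that $\vol_k(B)\vol_k(B^\circ)\gr(c/k)^k$ for every convex body $B\subset\R^k$ with $0\in{\rm int}(B)$. We also need the following theorem.

\begin{theorem}[Liu--Sun--Xiong \cite{LSX}]\label{th:logBM}
Let $K_1,K_2\subset\R^d$ be convex bodies with barycenter at the origin. Then the body
$$W=\big\{x:\ip xu\ls\sqrt{h_{K_1}(u)h_{K_2}(u)}\ \text{ for all }u\in S^{d-1}\big\}$$
satisfies $\vol_d(W)\gr\sqrt{\vol_d(K_1)\vol_d(K_2)}$.
\end{theorem}

\noindent{\bf \S 2.2. Log-concave probability measures.} Let $X$ have a centered log-concave law $\mu$ on $\R^n$, with upper semicontinuous density $f$. We call $\mu$ isotropic if its covariance matrix is the identity. For $Y=\ip X\theta$, the lemmas of Gr\"unbaum and Borell give
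\begin{equation}\label{eq:borell}
\mathbb P(Y\ls0)\gr1/e,\qquad\|Y\|_q\ls C_1\frac qp\|Y\|_p\quad(1\ls p\ls q);
\end{equation}
see \cite[Chapter 2]{BGVV}. The thin-shell theorem \cite{KL-shell} asserts that every isotropic log-concave random vector $X$ in $\R^n$ satisfies
\begin{equation}\label{eq:shell}
{\rm Var}(|X|^2)\ls C_0n .
\end{equation}

Write $f=e^{-h-\psi}$, where the constant $h$ is chosen so that $\E\psi(X)=0$. Fradelizi, Madiman and Wang \cite{FMW} showed that
\begin{equation}\label{eq:information}
\ln\E e^{\tau\psi(X)}\ls-n\big(\tau+\ln(1-\tau)\big)\ls n\tau^2,\qquad|\tau|\ls1/2 .
\end{equation}
Indeed, $\alpha\mapsto\ln\int f(x/\alpha)^\alpha dx$ is concave by Pr\'ekopa's theorem, so it lies below its tangent at $\alpha=1$.

Let $\Lambda(\xi)=\ln\E e^{\ip X\xi}$, and let $\Lambda^*$ be its Legendre transform. We use the following standard facts. The set $\{\Lambda<\infty\}$ is open, and $\nabla\Lambda$ maps it diffeomorphically onto the interior of the support of $\mu$. The function $\Lambda^*$ is smooth on this interior and infinite elsewhere, and its sublevel sets are compact. The first three derivatives of $\Lambda$ at $\xi$ are the mean, the covariance and the centered third moments of the log-concave measure $d\mu_\xi=e^{\ip x\xi-\Lambda(\xi)}d\mu$.

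\section{Translates of a log-concave density}\label{section:3}

We start with convex bodies.

\begin{lemma}\label{lem:two-subsets}
Let $K\subset\R^d$ be a convex body, and let $K_1,K_2\subseteq K$ be convex bodies with barycenters $z_1,z_2$. For $0\ls t<1$,
$$\vol_d\big(K\cap(K+t(z_1-z_2))\big)\gr(1-t^2)^{d/2}\sqrt{\vol_d(K_1)\vol_d(K_2)}.$$
\end{lemma}

\begin{proof}
Let $W$ be the body of Theorem~\ref{th:logBM} for $K_1-z_1$ and $K_2-z_2$. For $a,b\gr0$ and both choices of sign, $\sqrt{1-t^2}\sqrt{ab}\ls\frac{1\pm t}2a+\frac{1\mp t}2b$. Hence
$$\sqrt{1-t^2}\,W\subseteq\tfrac{1\pm t}2(K_1-z_1)+\tfrac{1\mp t}2(K_2-z_2)\subseteq K-y_\pm,\qquad y_\pm=\tfrac{1\pm t}2z_1+\tfrac{1\mp t}2z_2 .$$
Thus $(K-y_+)\cap(K-y_-)$ has volume at least $(1-t^2)^{d/2}\vol_d(W)$, and $y_+-y_-=t(z_1-z_2)$.
\end{proof}

To pass to densities we use a familiar lifting; see \cite{AKM}. For an integer $m\gr1$ let $f_m=e^{-h}(1-\psi/m)_+^m$. These functions increase to $f$. The set
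\begin{equation}\label{eq:lift}
T_m=\{(x,y)\in\R^n\times\R^m:\ \psi(x)\ls m,\ \omega_m|y|^m\ls f_m(x)\}
\end{equation}
is a convex body, and its section over $x$ is a centered ball of volume $f_m(x)$. In particular,
\begin{equation}\label{eq:lift-overlap}
\vol_{n+m}\big(T_m\cap(T_m+(z,0))\big)=\int_{\R^n}\min\{f_m(x),f_m(x-z)\}\,dx\ls g_\mu(z).
\end{equation}
Since Lemma~\ref{lem:two-subsets} depends on the dimension, we have to keep $m$ of order $n$.

\begin{lemma}\label{lem:mass}
Let $N\gr n$ be an integer, $m=12N$ and $1\ls q\ls N$. If $\mu(S)\gr e^{-q}$, then $\int_Sf_m\gr\frac12e^{-4q}$.
\end{lemma}

\begin{proof}
Using \eqref{eq:information} with $\tau=\pm\frac12\sqrt{q/N}$, we get
$$\mu\big(|\psi|>6\sqrt{qN}\big)\ls2e^{q/4-3q}\ls\tfrac12e^{-q}.$$
Where $|\psi|\ls6\sqrt{qN}$ we have $|\psi|\ls m/2$, and so $f_m\gr fe^{-\psi^2/m}\gr e^{-3q}f$. Integrate this over the corresponding part of $S$.
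\end{proof}

\begin{proof}[Proof of the inclusions in Theorem~\ref{th:overlap}]
The function $g_\mu$ is even and continuous, $g_\mu(0)=1$, and $g_\mu$ is log-concave by Pr\'ekopa's theorem. Thus $D_p(\mu)$ is closed, convex and symmetric, and it suffices to compare support functions. Fix $\theta\in S^{n-1}$ and let $Y=\ip X\theta$.

Let $z\in D_p(\mu)$ with $a=\ip z\theta>0$. Bound the minimum in the definition of $g_\mu(z)$ by $f(x)$ where $\ip x\theta\gr a/2$, and by $f(x-z)$ elsewhere. This gives
$$e^{-p}\ls\mathbb P(|Y|\gr a/2)\ls(2\|Y\|_p/a)^p,$$
which proves the right-hand inclusion.

By the Paley--Zygmund inequality and \eqref{eq:borell}, there is an absolute integer $b\gr1$ such that
$$\mathbb P\big(|Y|\gr\tfrac12\|Y\|_p\big)\gr\tfrac14(2C_1)^{-2p}\gr2e^{-bp}.$$
Put $q=bp$, $N=bn$ and $m=12N$. After replacing $\theta$ by $-\theta$ if necessary, both half-spaces
$$S_1=\{x:\ip x\theta\gr\tfrac12\|Y\|_p\},\qquad S_2=\{x:\ip x\theta\ls0\}$$
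have measure at least $e^{-q}$. By Lemma~\ref{lem:mass}, the bodies $K_i=T_m\cap(S_i\times\R^m)$ have volume at least $\frac12e^{-4q}$. Their barycenters have the form $(z_i,0)$ with $z_i\in S_i$.

Apply Lemma~\ref{lem:two-subsets} with $d=n+m\ls13N$ and $t=\frac17\sqrt{p/n}=\frac17\sqrt{q/N}$. Since $(1-t^2)^{d/2}\gr e^{-dt^2}$, we obtain from \eqref{eq:lift-overlap}
$$g_\mu(t(z_1-z_2))\gr\tfrac12e^{-4q-13q/49}\gr e^{-5bp}.$$
By log-concavity, $\frac t{5b}(z_1-z_2)\in D_p(\mu)$. Therefore $h_{D_p(\mu)}(\theta)\gr\frac1{70b}\sqrt{p/n}\,\|Y\|_p$.
\end{proof}

\section{Upper bounds for projections and perimeters}\label{section:4}

The first lemma relates projections to overlaps, with a constant that does not depend on $n$.

\begin{lemma}\label{lem:berwald}
For every centered log-concave probability measure $\mu$ on $\R^n$ with a density, and every $F\in G_{n,k}$,
$$\Pi_F(\mu)\int_Fg_\mu(z)\,dz\ls4^k.$$
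\end{lemma}

\begin{proof}
Let $K\subset\R^d$ be a convex body, where $d>k$, and let $F\in G_{d,k}$. Put $M=P_{F^\perp}K$ and $\phi(y)=\vol_k(K\cap(y+F))$. By Fubini's theorem,
$$\int_M\phi=\vol_d(K),\qquad\int_M\phi^2=\int_F\vol_d(K\cap(K+z))\,dz.$$
The function $\phi^{1/k}$ is concave on $M$. Berwald's inequality for the exponents $k$ and $2k$ gives
$$\frac{\vol_{d-k}(M)}{\vol_d(K)^2}\int_M\phi^2\ls\binom dk^2\Big/\binom{d+k}{2k}=\binom{2k}k\frac{(d!)^2}{(d-k)!\,(d+k)!}\ls4^k .$$
Apply this to the body $T_m$ of \eqref{eq:lift} and the subspace $F\times\{0\}$. Then $\vol_{n+m}(T_m)\ls1$, and $M$ has volume $\int_{F^\perp}\sup_{z\in F}f_m(y+z)\,dy$. Use the identity in \eqref{eq:lift-overlap} and let $m\to\infty$; the claim follows by monotone convergence.
\end{proof}

Next we bound the sections of $Z_k(\mu)$ from below. The proof is the argument by which Eldan and Klartag \cite{EK11} derived slicing from thin-shell bounds, applied to the restriction of $\Lambda^*$ to a subspace. The comparison between $\Lambda^*$ and centroid bodies goes back to \cite{LW}.

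\begin{lemma}\label{lem:sections}
If $\mu$ is isotropic and log-concave, then $\vol_k(Z_k(\mu)\cap F)\gr c^k$ for every $F\in G_{n,k}$.
\end{lemma}

\begin{proof}
Let $I$ be the restriction of $\Lambda^*$ to $F$, and let $B=\{I\ls k\}$. This is a convex body in $F$ with $0$ in its interior. The function $I$ is smooth near $B$ and equals $k$ on $\partial B$. Also, $I(0)=0$, $\nabla I(0)=0$, and $\nabla^2I(0)$ is the identity.

We first show that $B\subseteq CZ_k(\mu)$. Let $\eta>0$ be a small absolute constant, and suppose that $\|\ip X\xi\|_k\ls\eta k$. Expanding the exponential and using \eqref{eq:borell}, we get
$$e^{\Lambda(\xi)}\ls e^{\eta k}+\sum_{j>k}(eC_1\eta)^j\ls e^k.$$
Hence $\ip z\xi\ls\Lambda^*(z)+\Lambda(\xi)\ls2k$ for $z\in B$, that is, $B\subseteq(2/\eta)Z_k(\mu)$.

It remains to bound $\vol_k(B)$. Fix $x\in B$ and write $x=\nabla\Lambda(\xi)$. Let $\Sigma$ be the covariance of $\mu_\xi$, so that $\nabla^2\Lambda^*(x)=\Sigma^{-1}$. If $X_\xi$ has law $\mu_\xi$, then $Y=\Sigma^{-1/2}(X_\xi-x)$ is isotropic and log-concave. Differentiating once more,
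$$D^3I(x)[a,a,v]=-\E\,\ip Y{\Sigma^{-1/2}a}^2\ip Y{\Sigma^{-1/2}v},\qquad a,v\in F.$$
Sum this over vectors $a$ forming a basis of $F$ which is orthonormal for $\nabla^2I(x)$. With $F'=\Sigma^{-1/2}F$ we obtain
$$\partial_v\ln\det\nabla^2I(x)=-\E\,(|P_{F'}Y|^2-k)\ip Y{\Sigma^{-1/2}v}\ls\sqrt{C_0k\,\ip{\nabla^2I(x)v}v},$$
by the Cauchy--Schwarz inequality and \eqref{eq:shell} in dimension $k$. Integrating along $[0,x]$ gives
\begin{equation}\label{eq:det}
\ln\det\nabla^2I(x)\ls\sqrt{C_0k}\Big(\int_0^1\ip{\nabla^2I(tx)x}x\,dt\Big)^{1/2}=\sqrt{C_0k\,\ip{\nabla I(x)}x}.
\end{equation}

Let $y$ be an interior point of $kB^\circ$, the polar being taken in $F$. The function $\ip yx-I(x)$ vanishes at $0$ and is negative on $\partial B$, so it has a critical point $x\in B$. There $y=\nabla I(x)$ and $\ip{\nabla I(x)}x\ls k$. Thus the interior of $kB^\circ$ is covered by the image under $\nabla I$ of a subset of $B$ on which, by \eqref{eq:det}, the Jacobian is at most $e^{\sqrt{C_0}\,k}$. It follows that
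$$k^k\vol_k(B^\circ)\ls e^{\sqrt{C_0}\,k}\vol_k(B).$$
Multiplying by $\vol_k(B)$ and using the Bourgain--Milman inequality, we get $\vol_k(B)\gr c^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:projections} and of the optimality in Theorem~\ref{th:overlap}]
Suppose that $aZ_k(\mu)\subseteq D_k(\mu)$ for some $a>0$. Lemma~\ref{lem:sections} gives $\int_Fg_\mu\gr e^{-k}(ca)^k$, and Lemma~\ref{lem:berwald} yields
\begin{equation}\label{eq:a}
\Pi_F(\mu)^{1/k}\ls C/a .
\end{equation}
By Section~\ref{section:3} we may take $a=c\sqrt{k/n}$, which proves the upper bound.

Now let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^n$. Split the coordinates into $k$ blocks of sizes $n_i\gr\lfloor n/k\rfloor\gr n/(2k)$, and let $F$ be spanned by the indicator vectors of the blocks. The projection of $[0,1]^{n_i}$ along its main diagonal has volume $\sqrt{n_i}$. Therefore
$$\Pi_F(\mu)=\prod_{i=1}^k\sqrt{n_i/12}\gr\big(n/(24k)\big)^{k/2}.$$
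For this measure, \eqref{eq:a} forces $a\ls C\sqrt{k/n}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main} and of its sharpness]
We compare $A$ with the level sets of $f$, as is done for $k=1$ in \cite{Livshyts,BGHT,EGT}. Let $M$ be a compact convex set that meets $A$, and let $M'=M+\delta B_2^n$. The curvature measures of $A$ and $A\cap M'$ agree on the interior of $M'$. Hence
$$\Phi_{n-k}(A,M)\ls V_{n-k}(A\cap M')\ls V_{n-k}(M').$$
Letting $\delta\to0$ we get $\Phi_{n-k}(A,M)\ls V_{n-k}(M)$, which is also trivially true if $M$ misses $A$. By the layer-cake formula and \eqref{eq:kubota},
$$\Per_k(\mu,A)\ls\int_0^{\|f\|_\infty}V_{n-k}(\{f\gr t\})\,dt=a_{n,k}\int_{G_{n,k}}\Pi_F(\mu)\,dF\ls(Cn/k)^k,$$
where the last step uses \eqref{eq:ank} and Theorem~\ref{th:projections}. For the uniform measure on $Q=[-\sqrt3,\sqrt3]^n$ we have $\Per_k(\mu,Q)=12^{-k/2}\binom nk\gr12^{-k/2}(n/k)^k$.
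\end{proof}

\begin{corollary}
Let $K\subset\R^n$ be an isotropic convex body of volume $1$. For $1\ls k\ls n$ and $F\in G_{n,k}$,
$$\vol_{n-k}(P_{F^\perp}K)\ls(Cn/k)^{k/2}\qquad\text{and}\qquad V_{n-k}(K)\ls C^kV_{n-k}([0,1]^n).$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:projections} to the uniform measure on $K/L_K$, where $L_K\gr c$ is the isotropic constant of $K$. Then use \eqref{eq:kubota}, \eqref{eq:ank} and $V_{n-k}([0,1]^n)=\binom nk$.
\end{proof}

\section{Lower bounds and the Gaussian measure}\label{section:5}

\noindent{\bf \S 5.1. Euclidean balls.} We first prove the lower bound in Theorem~\ref{th:main}. Let $\mu$ be isotropic and log-concave, and let $p(r)=\int_{rS^{n-1}}f$ be the density of $|X|$. By \eqref{eq:shell}, $\E(|X|-\sqrt n)^2\ls C_0$. Chebyshev's inequality then provides $0<r\ls C\sqrt n$ with $p(r)\gr c$. Since $\omega_k^{1/k}\approx k^{-1/2}$,
$$\Per_k(\mu,rB_2^n)=\binom nk\frac{p(r)}{n\omega_kr^{k-1}}\gr c_1^k\,n^{\frac{k-1}2}k^{-\frac k2}\gr c_2^k\left(\frac nk\right)^{\frac{k-1}2},$$
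as required.

We turn to $\gamma_n$. Since $\Gamma^{(n)}(\gamma_n)=(2\pi)^{-n/2}$, we assume from now on that $2\ls k\ls n-1$, and we put $m=n-k$. The quantity
$$\Per_k(\gamma_n,rB_2^n)=V_m(B_2^n)(2\pi)^{-n/2}r^me^{-r^2/2}$$
is largest at $r=\sqrt m$, where it equals
$$\beta_{n,k}=(2\pi)^{-k/2}a_{n,k}\,\omega_m\left(\frac m{2\pi e}\right)^{m/2}.$$
This is the number in Theorem~\ref{th:gaussian}(i). By Stirling's formula, $\omega_m(m/2\pi e)^{m/2}$ is of order $m^{-1/2}$, and equals $(\pi m)^{-1/2}(1+O(1/m))$. Using \eqref{eq:ank}, the bounds $\frac12\ls mk/n\ls k$, and $a_{n,2}=n-1$, we find
\begin{equation}\label{eq:beta}
\beta_{n,k}^{1/k}\approx(n/k)^{\frac{k-1}{2k}},\qquad2\pi\beta_{n,2}=\sqrt{n/\pi}+O(n^{-1/2}).
\end{equation}

To bound $\Gamma^{(k)}(\gamma_n)$ from above, it is enough to consider polytopes with the origin in their interior. Indeed, if $a$ is the point of $A$ nearest to the origin, then $|x-a|\ls|x|$ on $A$. Replacing $A$ by $A-a$ therefore does not decrease $\Per_k(\gamma_n,A)$. We then approximate from outside and use weak continuity.

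\medskip

\noindent{\bf \S 5.2. Curvature measures and random sections.} Let $A$ be a polytope with $0\in{\rm int}(A)$. Choose $E\in G_{n,k}$ uniformly at random, and then choose $v$ according to $\sigma_E$. Almost surely, $E$ misses the faces of dimension less than $m$, and $P_E:L_G\to E$ is bijective for every $m$-dimensional face $G$. The vertices of $A\cap E$ are then the points where $E$ meets these faces, and their normal cones in $E$ are the cones $P_EN_G$.

Let $X$ now denote the point of $A\cap E$ at which $\ip\cdot v$ is largest; it is almost surely a unique vertex. If $G$ is the $m$-dimensional face containing $X$, let $U$ be the unit vector in $N_G$ with $v=P_EU/|P_EU|$. For a pair $(x,u)$ in the support of $\Theta_k(A,\cdot)$ we have $\ip xu>0$, and we set
$$s=\frac{\ip xu^2}{|x|^2}\in(0,1],\qquad\rho=s+\varepsilon(1-s),\qquad\text{where }\ \varepsilon=\frac{k+1}{n+1}.$$

\begin{proposition}\label{prop:sections}
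For every Borel function $\phi\gr0$,
$$\int\phi(x,u)\,\frac{s}{\rho^{k/2}}\,\frac{d\Theta_k(A;x,u)}{|x|^m}\ls V_m(B_2^n)\;\E\,\phi(X,U).$$
\end{proposition}

\begin{proof}
Fix an $m$-dimensional face $G$. Write $L=L_G$ and $W={\rm span}\,G$, so that $\dim W=m+1$ and $W^\perp\subset L$. The number $d=|P_Lx|$ is the same for all $x\in G$, and is the distance from the origin to the affine hull of $G$. The line $E\cap W$ is uniformly distributed in $W$. Therefore it meets $G$ at $x$ with density
\begin{equation}\label{eq:hit}
\frac2{(m+1)\omega_{m+1}}\cdot\frac d{|x|^{m+1}}.
\end{equation}

Let $\theta=x/|x|$. Given that $E\cap W=\R\theta$, write $E=\R\theta\oplus E'$, where $E'$ is a $(k-1)$-dimensional subspace of $\theta^\perp$. Let $J$ be the absolute value of the determinant of $P_{E'}:W^\perp\to E'$. We claim that the conditional law of $E'$ has density proportional to $J$ with respect to Haar measure.

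To see this, realize $E^\perp$ as the span of independent standard Gaussian vectors $g_1,\ldots,g_m$. Apply the linear Blaschke--Petkantschin formula \cite[Theorem~7.2.1]{SW} to the vectors $P_Wg_i$ in $W$. It shows that, conditionally, the $g_i$ have the standard Gaussian law in $\theta^\perp$, weighted by the volume of the parallelepiped spanned by the $P_Wg_i$. This volume is the product of two factors. The first is the volume spanned by the $g_i$, which is independent of their span under the Gaussian law. The second is the absolute determinant of the projection of $E^\perp$ onto $W\cap\theta^\perp$. Passing to orthogonal complements in $\theta^\perp$, we see that the second factor is $J$, and the claim follows.

Let $\E_0$ denote expectation with respect to Haar measure on the subspaces $E'$, and let $\E_*$ denote expectation with respect to the weight $J^2/\E_0J^2$. Since $\theta\perp W^\perp$, the map $P_E:L\to E$ is block triangular, and its absolute determinant is $Jd/|x|$. Hence $u\mapsto P_Eu/|P_Eu|$, as a map between the unit spheres of $L$ and $E$, has Jacobian $Jd/(|x|\,|P_Eu|^k)$. Together with \eqref{eq:hit} this gives
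\begin{equation}\label{eq:law}
\E\big[\phi(X,U)\mathbf 1_{\{X\in G\}}\big]=\kappa\int_G\int_{N_G\cap S^{n-1}}\phi(x,u)\,\frac{d^2}{|x|^{m+2}}\,\E_*|P_Eu|^{-k}\,d\sigma_L(u)\,dx,
\end{equation}
where $\kappa=2\,\E_0J^2/\big((m+1)\omega_{m+1}\E_0J\big)$.

The Cauchy--Binet formula gives $\E_0J^2=\binom{n-1}{k-1}^{-1}$. Kubota's formula in $\theta^\perp$, applied to a unit cube in $W^\perp$, gives $\E_0J=1/a_{n-1,k-1}$. Using the identity $j!\,\omega_j\omega_{j-1}=2(2\pi)^{j-1}$ for $j=n$, $k$ and $m+1$, we obtain
$$\kappa\,V_m(B_2^n)=\binom nk\frac{2\,\omega_n\omega_{n-1}}{(m+1)\,\omega_{m+1}\omega_m\,\omega_k\omega_{k-1}}=1 .$$

Next we compute $\E_*P_{E'}$. By symmetry it equals $aP_{W^\perp}+bP_{W\cap\theta^\perp}$, and taking traces gives $(k-1)a+mb=k-1$. Fix a unit vector $y\in W^\perp$. Under Haar measure, $\zeta=|P_{E'}y|^2$ has the beta distribution with parameters $\frac{k-1}2$ and $\frac m2$. Moreover, $J/\sqrt\zeta$ is the absolute determinant of the projection of $W^\perp\cap y^\perp$ onto $E'\cap y^\perp$. It is independent of $\zeta$, by invariance under the orthogonal maps of $\theta^\perp$ that fix $y$. Therefore
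$$a=\frac{\E_0\zeta^2}{\E_0\zeta}=\varepsilon,\qquad b=\frac{k-1}{n+1}\ls\varepsilon .$$
It follows that $\E_*|P_Eu|^2=s+\E_*|P_{E'}u|^2\ls\rho$, and Jensen's inequality gives $\E_*|P_Eu|^{-k}\gr\rho^{-k/2}$. Finally, $d^2/|x|^2\gr s$ because $u\in L$. Insert these bounds into \eqref{eq:law}, sum over $G$, and use \eqref{eq:polytope}.
\end{proof}

\noindent{\bf \S 5.3. An upper bound in every codimension.} Let $w(r)=(r/\sqrt m)^me^{-(r^2-m)/2}$, so that
$$\varphi(x)=\frac{\beta_{n,k}}{V_m(B_2^n)}\,\frac{w(|x|)}{|x|^m}.$$
The maximum of $w$ is $w(\sqrt m)=1$, and $(\ln w)''\ls-1$. Using also $r^2\ls2m+2(r-\sqrt m)^2$, we get
\begin{equation}\label{eq:w}
w(r)\ls e^{-(r-\sqrt m)^2/2},\qquad r^2w(r)\ls2m+2\ls2n .
\end{equation}
Put $R(x,u)=w(|x|)\rho^{k/2}/s$. By Proposition~\ref{prop:sections}, for every Borel set $S$ of pairs,
\begin{equation}\label{eq:R}
\int_S\varphi(x)\,d\Theta_k(A;x,u)\ls\beta_{n,k}\,\E\big[(\mathbf 1_SR)(X,U)\big].
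\end{equation}
The factor $R$ may be large when $\ip xu$ is small. For such pairs we follow Nazarov \cite{Nazarov}.

\begin{lemma}\label{lem:near}
For every $\lambda\gr1$ we have $\int_{\{\ip xu\ls\lambda\sqrt k\}}\varphi(x)\,d\Theta_k(A;x,u)\ls(3\lambda)^k$.
\end{lemma}

\begin{proof}
If $\ip xu\ls\lambda\sqrt k$ and $0\ls t\ls\sqrt k/\lambda$, then $\varphi(x+tu)\gr e^{-3k/2}\varphi(x)$. Apply \eqref{eq:steiner} to $\varphi$ and keep only the $k$-th term. This shows that the integral in question, multiplied by $\omega_k(\sqrt k/\lambda)^ke^{-3k/2}$, is at most $1$. It remains to note that $\omega_kk^{k/2}\gr2^k$ and $e^{3/2}<6$.
\end{proof}

Suppose that $\ip xu\gr\lambda\sqrt k$. Since $k\gr2$, $\rho\ls1$ and $\varepsilon\ls2k/n$, it follows from \eqref{eq:w} that
$$R\ls w(|x|)\frac\rho s\ls w(|x|)\Big(1+\frac{\varepsilon|x|^2}{\lambda^2k}\Big)\ls1+\frac4{\lambda^2}.$$
Combining this with \eqref{eq:R} and Lemma~\ref{lem:near}, we arrive at
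\begin{equation}\label{eq:gauss-general}
\beta_{n,k}\ls\Gamma^{(k)}(\gamma_n)\ls\Big(1+\frac4{\lambda^2}\Big)\beta_{n,k}+(3\lambda)^k,\qquad\lambda\gr1 .
\end{equation}
Taking $\lambda=1$ and using \eqref{eq:beta}, we see that $\gamma_n$ attains the order of the lower bound in Theorem~\ref{th:main}. That theorem is now fully proved.

\medskip

\noindent{\bf \S 5.4. The exact maximum for $3\ls k\ls c_0n$.}

\begin{proof}[Proof of Theorem~\ref{th:gaussian}{\rm (i)}]
If $c_0$ is small, then $\varepsilon\ls2c_0$ is small and $n\gr3/c_0$ is large. We claim that
\begin{equation}\label{eq:pointwise}
R\ls R_0:=\max\big\{\tfrac12,\ w(|x|)\,e^{-k(1-s)/8}\big\}\ls1\qquad\text{whenever }\ip xu\gr1 .
\end{equation}
If $s\ls\varepsilon$, then $\rho\ls4k/n$. Since $1/s\ls|x|^2$, \eqref{eq:w} gives
$$R\ls2n(4k/n)^{k/2}\ls8k(4c_0)^{k/2-1}\ls\tfrac12$$
for all $k\gr3$, provided that $c_0$ is small enough. If $\varepsilon\ls s\ls\frac1{32}$, then $\rho\ls2s$ and $R\ls(2s)^{3/2}/s\ls\frac12$. If $s\gr\frac1{32}$, we use $\rho=1-(1-\varepsilon)(1-s)$, $\rho/s\ls1+32\varepsilon(1-s)$ and $\frac{k-2}2\gr\frac k6$ to get
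$$\frac{\rho^{k/2}}s=\rho^{\frac{k-2}2}\,\frac\rho s\ls\exp\Big(-(1-s)\Big[\frac{(1-\varepsilon)k}6-32\varepsilon\Big]\Big)\ls e^{-k(1-s)/8}.$$
This proves \eqref{eq:pointwise}.

If $A\supseteq B_2^n$, then $\ip xu\gr1$ for all pairs, and \eqref{eq:R} gives $\Per_k(\gamma_n,A)\ls\beta_{n,k}$.

Otherwise, $A\subseteq\{x:\ip x\xi\ls1\}$ for some $\xi\in S^{n-1}$. Let $\theta=X/|X|$ and $s=s(X,U)$. Then $\ip\theta v=\sqrt s/|P_EU|\gr s$, so $|v-\theta|^2\ls2(1-s)$. Since $v-\theta\in E$, this yields
\begin{equation}\label{eq:half-space}
\ip v\xi\ls\frac1{|X|}+\sqrt{2(1-s)}\,|P_E\xi| .
\end{equation}
The vector $v$ is uniform on $S^{n-1}$. Hence, for large $n$, we have $\ip v\xi\gr3/\sqrt n$ with probability at least $2p_0$, where $p_0>0$ is absolute. Since $\E|P_E\xi|^2=k/n$, Markov's inequality shows that the event
$$\ip v\xi\gr3/\sqrt n\qquad\text{and}\qquad|P_E\xi|^2\ls k/(p_0n)$$
has probability at least $p_0$. On this event, \eqref{eq:half-space} forces $|X|\ls\sqrt n/2$ or $k(1-s)\gr p_0/2$. In the first case $w(|X|)\ls\frac12$ by \eqref{eq:w}. In both cases $R_0\ls e^{-p_0/16}$. Consequently $\E R_0(X,U)\ls1-c_1$ for an absolute constant $c_1>0$.

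We now use \eqref{eq:R} and \eqref{eq:pointwise} on $\{\ip xu\gr1\}$, and Lemma~\ref{lem:near} with $\lambda=1$ on the complement. This gives
$$\Per_k(\gamma_n,A)\ls(1-c_1)\beta_{n,k}+3^k .$$
By \eqref{eq:beta}, $\beta_{n,k}^{1/k}\gr c\,c_0^{-1/3}$. Thus $3^k\ls c_1\beta_{n,k}$ if $c_0$ is small enough, and again $\Per_k(\gamma_n,A)\ls\beta_{n,k}$.
\end{proof}

\noindent{\bf \S 5.5. The mean curvature.}

\begin{proof}[Proof of Theorem~\ref{th:gaussian}{\rm (ii)}]
Smooth bodies are dense, so by weak continuity the supremum of $\int_{\partial A}H\varphi$ equals $2\pi\Gamma^{(2)}(\gamma_n)$. The asymptotic formula follows from \eqref{eq:beta} and from \eqref{eq:gauss-general} with $\lambda=n^{1/8}$.

Fix $n\gr3$. It remains to improve on the best centered ball, which is $\sqrt{n-2}\,B_2^n$. After rescaling, this ball becomes $B_2^n$ and the weight becomes a multiple of $e^{-(n-2)(|x|^2-1)/2}$. Consider the convex hull of $B_2^n$ and a point of norm $1/\cos\delta$. Its boundary is obtained from the sphere by replacing a cap of angular radius $\delta$ with a tangent cone. We compare the two contributions to the weighted integral of $H$, each divided by the area of $S^{n-2}$. The cap contributes
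$$(n-1)\int_0^\delta\sin^{n-2}t\,dt=\sin^{n-1}\delta\,\Big(1+\frac{n-1}{2(n+1)}\,\delta^2+O_n(\delta^4)\Big).$$
A point of the cone at distance $y$ from the point of tangency of its generator has $|x|^2=1+y^2$. It lies at distance $r=(\tan\delta-y)\cos\delta$ from the axis, and $H=(n-2)\sin\delta/r$ there. The cone therefore contributes
\begin{align*}
&(n-2)\sin\delta\,\cos^{n-3}\delta\int_0^{\tan\delta}(\tan\delta-y)^{n-3}e^{-(n-2)y^2/2}\,dy\\
&\qquad=\sin^{n-1}\delta\,\Big(1+\Big(\frac12-\frac{n-2}{n(n-1)}\Big)\delta^2+O_n(\delta^4)\Big).
\end{align*}
The second coefficient of $\delta^2$ exceeds the first by $2/(n^3-n)$. For small $\delta$, the new body is thus strictly better than the ball.
\end{proof}

\footnotesize
\noindent{\bf Keywords:} Maximal perimeter; Curvature measures; Projections; Convolution bodies; Gaussian measure; Isotropic log-concave measures.

\smallskip

\noindent{\bf 2020 MSC:} Primary 52A40; Secondary 52A22, 52A23, 60D05.

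\end{document}
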